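# Quantum subroutines for support matrix machines by coin tossing

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the two core subroutines of the quantum support matrix machine (SMM) of Duan, Yuan, Liu, and Li, matrix inversion and singular value thresholding, run in time $O[\log(npq)]$ and $O[\log(pq)]$ for $n$ training matrices of size $p\times q$. One circuit serves both. It tosses coins whose bias is an eigenvalue, rotates a qubit according to their mean, and undoes the tosses. Its analysis consists of one commutation relation and the variance of a sample mean. The dependence on condition number and accuracy is at least as good as originally claimed. We also make explicit an assumption in the original thresholding analysis and show that it cannot simply be dropped.

## I. INTRODUCTION

Many algorithms in quantum machine learning apply a function of a matrix to a state. The pattern was set by the Harrow-Hassidim-Lloyd (HHL) algorithm [1]. Combined with density matrix exponentiation [2], it led to the quantum support vector machine [3].

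The SMM [4] is a classifier for samples that are matrices, such as images. Duan *et al.* [5] reduced each round of its training to a linear system and a singular value thresholding. Their main result is that the two solutions can be prepared as quantum states in time
$$O[\kappa^3\varepsilon^{-3}\log(npq)]\quad\text{and}\quad O[\kappa^3\varepsilon^{-3}\log(pq)], \tag{1}$$
where $\kappa$ is a condition number and $\varepsilon$ is the error. The argument rests on density matrix exponentiation, a product formula, phase estimation, and the error analysis of Ref. [1]. A later circuit for the thresholding step also uses phase estimation [6].

Other routes are now available. Singular value transformation [7], streamlined in Ref. [8], needs an existence theorem for phase factors and a bounded polynomial approximant for each function. Linear combinations of quantum walks [9,10] need a Chebyshev expansion for each function, with estimates of its coefficients and tail. Two recent simple solvers [11,12] treat inversion only, and rely on simulating a Hamiltonian or a Lindbladian.

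The proof below uses none of these tools. It has two parts. First, a short calculation gives the exact action of a coin-tossing circuit for any bounded function. Second, each subroutine follows from one scalar inequality. Apart from standard gate constructions, the only imported result is amplitude amplification [13], which Ref. [5] also uses.

The ingredients have earlier sources. Estimating an eigenvalue by counting the outcomes of repeated tests goes back to Kitaev [14]. The closest precedent for our coins is the alternating measurement of Marriott and Watrous [15], used for eigenvalue estimation by Zhandry [16]. The commutation relation is a standard fact about two projections [17], and the variance estimate is Bernstein's proof of the Weierstrass theorem [18]. The pattern of estimating, rotating, and uncomputing is from Ref. [1]. Our contribution is to combine them into a circuit that applies a Bernstein polynomial exactly, and to show that this already gives the bounds (1).

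Section II recalls the SMM. Section III states and proves the main theorem, and Sec. IV concludes.

## II. REVIEW OF SMMS

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $(t)_+=\max(t,0)$. If $A\in\mathbb R^{p\times q}$ has thin singular value decomposition $\sum_k\sigma_ku_kv_k^T$, its thresholding at $\tau>0$ is
$$\mathcal D_\tau(A)=\sum_k(\sigma_k-\tau)_+u_kv_k^T.$$
The state of a nonzero matrix is
$$|\psi_A\rangle=\frac1{\|A\|_F}\sum_{ij}a_{ij}|i\rangle|j\rangle=\frac1{\|A\|_F}\sum_k\sigma_k|u_k\rangle|v_k\rangle .$$

### B. Support matrix machines

From samples $X_i\in\mathbb R^{p\times q}$ with labels $y_i=\pm1$, $i=1,\dots,n$, an SMM learns a matrix $W$ and an offset $b$. It minimizes $\frac12\|W\|_F^2+C\sum_i(e_i)_+$ plus a multiple of the nuclear norm of $W$, where
$$e_i=1-y_i[\operatorname{tr}(W^TX_i)+b].$$
The learning algorithm [4] keeps auxiliary matrices $S,\Lambda$ and a parameter $\rho>0$. Each round has two expensive updates. The first chooses $(W,b)$ to minimize
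$$\tfrac12\|W\|_F^2+C\sum_i(e_i)_+-\operatorname{tr}(\Lambda^TW)+\tfrac\rho2\|W-S\|_F^2. \tag{2}$$
The second replaces $S$ by $\rho^{-1}\mathcal D_\tau(\rho W-\Lambda)$. By rescaling $\tau$, we may take the matrix being thresholded to have unit Frobenius norm.

## III. QUANTUM SMM

### A. Least-squares reformulation

Following Ref. [5], replace the hinge term in Eq. (2) by $\frac\eta2\sum_i(1-e_i-\mu)^2$ with $\eta>0$, and call the new objective $J$. Let $w=\operatorname{vec}(W^T)$, and let $X$ be the $n\times pq$ matrix with rows $\operatorname{vec}(X_i^T)^T$. Put
$$w_0=\frac{\operatorname{vec}(\Lambda^T+\rho S^T)}{\rho+1},\qquad K=\frac{XX^T}{\rho+1},\qquad \Phi=\mu y-Xw_0,\qquad F=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&K+I/\eta\end{pmatrix}.$$

*Theorem 1.* If $\mu\ge5/4$, the convex loss $(1-e-\mu)^2$ is at least $(e)_+$ for all real $e$. For every $\mu$, the matrix $F$ is invertible and the unique minimizer of $J$ is given by
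$$\binom b\alpha=F^{-1}\binom0\Phi,\qquad w=w_0+\frac{X^T\alpha}{\rho+1}. \tag{3}$$

This contains Theorems 1 and 2 of Ref. [5]. Appendix A verifies it directly, without constraints or multipliers.

### B. Algorithm

We use the input model of Ref. [5]. The states $|\psi_X\rangle$ and $|\psi_\Phi\rangle\propto\sum_{i=1}^n\Phi_i|i\rangle$ are prepared by reversible circuits of cost $O[\log(npq)]$, and $|\psi_A\rangle$ by one of cost $O[\log(pq)]$. The norms of the stored data are known. One- and two-qubit gates have unit cost.

In Refs. [3,5] the linear system is scaled so that its matrix has norm at most one and its kernel part can be supplied by a density matrix. Accordingly, fix any scale $\nu\ge\max(\|F\|,\operatorname{tr}K)$.

*Theorem 2 (main theorem).* Let $0<\varepsilon\le1$.

(a) Suppose that all eigenvalues of $F/\nu$ have modulus at least $1/\kappa$. Then the normalized solution $|b,\alpha\rangle$ of Eq. (3) can be prepared to Euclidean error $\varepsilon$ in expected time
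$$O[\kappa^3\varepsilon^{-2}\log(npq)].$$

(b) Suppose that $\|A\|_F=1$, that all nonzero eigenvalues of $AA^T$ are at least $1/\kappa$, and that $\|\mathcal D_\tau(A)\|_F\ge s$ for a given $s>0$. Then $|\psi_{\mathcal D_\tau(A)}\rangle$ can be prepared to Euclidean error $\varepsilon$ in expected time
$$O[\kappa^2\varepsilon^{-2}s^{-3}\log(pq)].$$

The thresholding analysis of Ref. [5] assumes $s=\Omega(1)$, as we explain in Sec. III C. Thus Theorem 2 implies both bounds (1).

We say that a *Hermitian* unitary $U$ on registers $E,B$ *encodes* $H$ if $\langle0|^EU|0\rangle^E=H$. Such an $H$ is Hermitian and has norm at most one. Appendix B builds exact encodings of $AA^T$ and of $F/\nu'$, for some $0<\nu'\le5\nu$, from state preparations and swaps. They cost $O[\log(pq)]$ and $O[\log(npq)]$.

#### 1. Coin-tossing algorithm

*Input.* An encoding $U$ of $H$, a circuit preparing a state $|\phi\rangle$, a function $f:[-1,1]\to[-1,1]$, and an integer $m\ge1$.

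*Output.* An approximation to the normalized vector $f(H)|\phi\rangle$.

*Algorithm.* Let $Z=(2|0\rangle\langle0|-I)^E\otimes I^B$.

(1) Prepare $|0\rangle^R|0\cdots0\rangle^C|0\rangle^E|\phi\rangle^B$, where $R$ is one qubit and $C$ consists of $m$ coin qubits.

(2) Toss the coins one after another. To toss a coin, apply a Hadamard gate to it, apply $U$ if it is $0$ and $Z$ if it is $1$, and apply a second Hadamard gate.

(3) Read the basis states $0,1$ of coin $j$ as $c_j=+1,-1$, and let $\bar c=\frac1m\sum_jc_j$. Controlled on the coins, rotate $R$ to $f(\bar c)|0\rangle+\sqrt{1-f(\bar c)^2}\,|1\rangle$.

(4) Undo step (2). The run succeeds if $R$, $C$, and $E$ are all zero.

Let $|v\rangle$ be the unnormalized vector left in $B$ on success.

*Lemma.* Write $|\phi\rangle=\sum_k\phi_k|\xi_k\rangle$, where the $|\xi_k\rangle$ are orthonormal eigenvectors of $H$ with eigenvalues $\lambda_k$. If
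$$|f(z)-f(\lambda_k)|\le\ell_k|z-\lambda_k|\quad\text{for all }k\text{ and all }z\in[-1,1], \tag{4}$$
then
$$\big\||v\rangle-f(H)|\phi\rangle\big\|^2\le\frac1m\sum_k|\phi_k|^2\ell_k^2. \tag{5}$$

*Proof.* Put $G=(UZ+ZU)/2$. Since $U^2=Z^2=I$, the operator $G$ commutes with $U$ and with $Z$. Since $Z$ fixes $|0\rangle|\xi_k\rangle$,
$$G|0\rangle|\xi_k\rangle=\frac{I+Z}2\,U|0\rangle|\xi_k\rangle=\lambda_k|0\rangle|\xi_k\rangle. \tag{6}$$

A toss with outcome $c=\pm1$ applies to $EB$ the Hermitian operator $M_c=(U+cZ)/2$. Its square is $(I+cG)/2$, which commutes with both $M_{+1}$ and $M_{-1}$. Hence steps (2)–(4), with $R$ and $C$ projected onto zero, apply
$$\sum_{c\in\{\pm1\}^m}f(\bar c)\,M_{c_1}\cdots M_{c_m}M_{c_m}\cdots M_{c_1}=\sum_{c\in\{\pm1\}^m}f(\bar c)\prod_{j=1}^m\frac{I+c_jG}2 .$$
By Eq. (6), this operator multiplies $|0\rangle|\xi_k\rangle$ by $\mathbb E f(\bar c)$, where the $c_j$ are independent signs of mean $\lambda_k$. The variance of $\bar c$ is at most $1/m$, so
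$$|\mathbb Ef(\bar c)-f(\lambda_k)|\le\ell_k\,\mathbb E|\bar c-\lambda_k|\le\ell_k/\sqrt m. \tag{7}$$
Square, multiply by $|\phi_k|^2$, and sum over $k$. ∎

*Analysis.* Let $T$ bound the cost of controlled $U$, the cost of preparing $|\phi\rangle$, and the number of qubits in $EB$. Step (3) takes $O(m)$ gates (Appendix B), so one run costs $O(mT)$.

We use amplitude amplification in the following form (Ref. [13], Sec. 2 and Theorem 3). If the successful branch of a unitary circuit has norm $a>0$, that branch can be obtained, normalized, with an expected $O(1/a)$ uses of the circuit, its inverse, and the reflections about the initial state and the success subspace. The value of $a$ need not be known. Here the reflections cost $O(m+T)$.

Let $N=\|f(H)|\phi\rangle\|>0$, and suppose that $m$ is large enough that
$$\big\||v\rangle-f(H)|\phi\rangle\big\|\le\varepsilon N/2. \tag{8}$$
By the triangle inequality, $\||v\rangle\|\ge N/2$, and the two vectors differ by at most $\varepsilon$ after normalization. So Eq. (8) gives the desired state in expected time $O(mT/N)$.

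#### 2. Matrix inversion

*Input.* The encoding of $H=F/\nu'$ and the state $|\phi\rangle=|\psi_\Phi\rangle$.

*Output.* The state $|b,\alpha\rangle$, to error $\varepsilon$.

*Algorithm.* Put $\kappa'=5\kappa$ and run the coin-tossing algorithm with
$$f(z)=\frac{\kappa'z}{\max(1,\kappa'^2z^2)},\qquad m=\lceil4\kappa'^2/\varepsilon^2\rceil .$$

*Analysis.* Every eigenvalue $\lambda$ of $H$ satisfies $1/\kappa'\le|\lambda|\le1$. Hence $f(H)=(\kappa'H)^{-1}$ and $N\ge1/\kappa'$. With $a=\kappa'\lambda$ and $t=\kappa'z$, we have
$$\left|\frac{f(z)}{f(\lambda)}-1\right|\le|a-t|. \tag{9}$$
Indeed, for $|t|\ge1$ the left side is $|a-t|/|t|$. For $|t|\le1$ it is $|at-1|$, and
$$(a-t)^2-(at-1)^2=(a^2-1)(1-t^2)\ge0.$$

Thus Eq. (4) holds with $\ell_k=\kappa'|f(\lambda_k)|$. The Lemma bounds the error by $\kappa'N/\sqrt m\le\varepsilon N/2$, which is Eq. (8). The expected time is $O(mT\kappa')=O[\kappa^3\varepsilon^{-2}\log(npq)]$. This proves Theorem 2(a). ∎

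#### 3. Singular value thresholding

*Input.* The encoding of $H=AA^T\otimes I$ and the state $|\phi\rangle=|\psi_A\rangle$.

*Output.* The state $|\psi_{\mathcal D_\tau(A)}\rangle$, to error $\varepsilon$.

*Algorithm.* Run the coin-tossing algorithm with
$$f(z)=1-\frac\tau{\sqrt{\max(z,\tau^2)}},\qquad m=\lceil4\kappa^2/(\varepsilon s)^2\rceil .$$

*Analysis.* Take $|\xi_k\rangle=|u_k\rangle|v_k\rangle$, $\phi_k=\sigma_k$, and $\lambda_k=\sigma_k^2\ge1/\kappa$. Then
$$f(H)|\psi_A\rangle=\sum_k(\sigma_k-\tau)_+|u_k\rangle|v_k\rangle,$$
so $N\ge s$. With $a=\sqrt{\max(\lambda_k,\tau^2)}$ and $t=\sqrt{\max(z,\tau^2)}$, we have
$$|f(z)-f(\lambda_k)|=\frac\tau t\cdot\frac{|t^2-a^2|}{a(a+t)}\le\frac{|z-\lambda_k|}{a^2}\le\kappa|z-\lambda_k|. \tag{10}$$

Thus Eq. (4) holds with $\ell_k=\kappa$. The Lemma bounds the error by $\kappa/\sqrt m\le\varepsilon N/2$, which is Eq. (8). The expected time is $O(mT/s)=O[\kappa^2\varepsilon^{-2}s^{-3}\log(pq)]$. This proves Theorem 2(b). ∎

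### C. Comparison with the original bounds

Part (a) improves the first bound in Eq. (1) by a factor $1/\varepsilon$.

The second bound in Eq. (1) does not display $s$. However, Eq. (28) of Ref. [5] shows that its postselection succeeds with probability $\gamma^2\|\mathcal D_\tau(A)\|_F^2$, where $\gamma$ is a rotation constant. The analysis there takes this probability to be $\Omega(1/\kappa^2)$ with $\gamma=O(1/\kappa)$. That amounts to assuming $\|\mathcal D_\tau(A)\|_F=\Omega(1)$.

Under the same assumption, part (b) gives time $O[\kappa^2\varepsilon^{-2}\log(pq)]$. Reference [5] quotes the final error of this subroutine as $O(\sqrt{\varepsilon/\kappa})$. Applying part (b) with accuracy $\varepsilon/\sqrt\kappa$ meets that requirement too, in time $O[\kappa^3\varepsilon^{-2}\log(pq)]$.

With no assumption on $s$, Eqs. (7) and (10) still show that $\lceil\kappa^2/\varepsilon^2\rceil$ coins reproduce every factor $(1-\tau/\sigma_k)_+$ to within $\varepsilon$. Only the normalization of the output depends on $s$, and Appendix C shows that some such dependence is unavoidable.

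## IV. CONCLUSIONS

Both core subroutines of the quantum SMM follow from one lemma and the scalar inequalities (9) and (10). No time evolution is simulated and no Fourier transform is taken. No approximating polynomial has to be designed, so the corner of the thresholding function needs no special treatment.

The method is not the fastest known. The techniques of Refs. [7,9] have better dependence on $\kappa$ and $\varepsilon$, and use fewer ancillas than our one qubit per toss. Like the bounds (1), Theorem 2 concerns preparing the two output states from the stated inputs. It does not cover reading out their entries or iterating the training loop.

## APPENDIX A: PROOF OF THEOREM 1

*Proof.* The loss inequality is trivial for $e\le0$. For $e>0$ and $\mu\ge5/4$, we have $(e+\mu-1)^2\ge4(\mu-1)e\ge e$.

If $F\binom b\alpha=0$, then $\mathbf 1^T\alpha=0$, and hence $\alpha^T(K+I/\eta)\alpha=0$. This forces $\alpha=0$ and then $b=0$. So $F$ is invertible.

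Completing the square and using $y_i^2=1$ gives
$$J=\tfrac{\rho+1}2\|w-w_0\|^2+\tfrac\eta2\|r\|^2+\text{const},\qquad r=Xw+b\mathbf 1-\mu y,$$
which is strictly convex in $(w,b)$. At the point (3) we have $r=K\alpha+b\mathbf 1-\Phi=-\alpha/\eta$. Therefore $\nabla_wJ=X^T\alpha+\eta X^Tr=0$ and $\partial_bJ=-\mathbf 1^T\alpha=0$. ∎

## APPENDIX B: PREPARATION OF THE ENCODINGS AND THE ROTATION

The two encodings are standard [19,20]. We verify them for completeness.

*Encoding of $AA^T$.* Let $\|A\|_F=1$, and let $P$ prepare $|\psi_A\rangle$ on $E$. Let $\mathrm{SWAP}$ exchange the row index in $E$ with a register of the same size. Then $U=P^\dagger\,\mathrm{SWAP}\,P$ is a Hermitian unitary, and
$$\langle0|\langle k|U|0\rangle|l\rangle=\sum_ja_{kj}a_{lj}=(AA^T)_{kl}.$$
Also, $U\otimes I$ encodes $AA^T\otimes I$. Taking $A$ to be a single column gives an encoding of the projector onto that column.

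*Encoding of $F/\nu'$.* Suppose that $U_j$ encodes $H_j$ and that the $\beta_j$ are nonzero reals. Let $\nu'=\sum_j|\beta_j|$ and $Q|0\rangle=\sum_j\sqrt{|\beta_j|/\nu'}\,|j\rangle$. Then
$$Q^\dagger\Big(\sum_j|j\rangle\langle j|\otimes\operatorname{sgn}(\beta_j)U_j\Big)Q$$
is a Hermitian unitary that encodes $\sum_j\beta_jH_j/\nu'$. Apply this to
$$F=(\operatorname{tr}K)\,\frac{0\oplus K}{\operatorname{tr}K}+\sqrt n\,|e_+\rangle\langle e_+|-\sqrt n\,|e_-\rangle\langle e_-|+\frac1\eta I-\frac1\eta|0\rangle\langle0|,$$
where $|e_\pm\rangle=\big(|0\rangle\pm n^{-1/2}\sum_{i=1}^n|i\rangle\big)/\sqrt2$.

The preceding paragraph encodes $(0\oplus K)/\operatorname{tr}K$ using $|\psi_X\rangle$. It also encodes the three projectors, whose states take $O(\log n)$ gates to prepare. The identity encodes itself. Since $\sqrt n=\|F|0\rangle\|\le\|F\|$ and $1/\eta\le\langle1|F|1\rangle\le\|F\|$, we get
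$$\nu'=\operatorname{tr}K+2\sqrt n+2/\eta\le5\nu .$$
Padding dimensions to powers of two only adds invariant blocks on which the inputs vanish.

*The rotation in step (3).* Count the coins equal to $+1$ with a balanced tree of adders. Level $j$ has $O(m/2^j)$ adders of $O(j)$ gates each, for a total of $O(m)$. A rotation about a fixed axis, with an angle depending arbitrarily on $d$ control qubits, takes $O(2^d)$ gates [21]. The count occupies $d=\lceil\log_2(m+1)\rceil$ qubits, so this is again $O(m)$. Finally, uncompute the count. The angles depend only on the $m+1$ values $f(2h/m-1)$, $h=0,\dots,m$, and are fixed in advance.

## APPENDIX C: NECESSITY OF A DEPENDENCE ON $s$

This appendix is not needed for Theorem 2. It applies to any algorithm that, like ours and that of Ref. [5], accesses $A$ through the preparation of $|\psi_A\rangle$.

For $0<\theta\le\pi/12$, take $\tau=1/\sqrt2$ and
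$$A_\pm=\operatorname{diag}[\cos(\pi/4\mp\theta),\ \sin(\pi/4\mp\theta)].$$
Both matrices satisfy the hypotheses of Theorem 2(b) with $\kappa=4$ and $s=\cos(\pi/4-\theta)-\tau=\Theta(\theta)$. Their target states are $|00\rangle$ and $|11\rangle$.

Each input state is prepared by a rotation and a controlled-NOT gate, and the two circuits differ by at most $2\theta$ in norm. After $t$ calls to these circuits, their inverses, or their controlled versions, the states of an algorithm in the two cases differ by at most $2\theta t$. This is the hybrid argument of Ref. [22]. The targets are orthogonal, so a small constant error requires $t=\Omega(1/s)$. Markov's inequality extends this to the expected number of calls. Hence no bound in terms of $\kappa$, $\varepsilon$, $p$, and $q$ alone is possible.

---

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

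[3] P. Rebentrost, M. Mohseni, and S. Lloyd, Phys. Rev. Lett. **113**, 130503 (2014).

[4] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, in *Proceedings of the 32nd International Conference on Machine Learning* (2015), pp. 938–947.

[5] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

[6] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **98**, 012308 (2018).

[7] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019), pp. 193–204.

[8] E. Tang and K. Tian, arXiv:2302.14324.

[9] A. M. Childs, R. Kothari, and R. D. Somma, SIAM J. Comput. **46**, 1920 (2017).

[10] S. Subramanian, S. Brierley, and R. Jozsa, arXiv:1806.06885.

[11] A. Kay and C. Tamon, arXiv:2508.06611.

[12] Z.-X. Shang, arXiv:2609.12284.

[13] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[14] A. Yu. Kitaev, arXiv:quant-ph/9511026.

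[15] C. Marriott and J. Watrous, Comput. Complex. **14**, 122 (2005).

[16] M. Zhandry, "Schrödinger's pirate: How to trace a quantum decoder," in *Theory of Cryptography Conference* (2020).

[17] J. Avron, R. Seiler, and B. Simon, J. Funct. Anal. **120**, 220 (1994).

[18] S. Bernstein, Commun. Soc. Math. Kharkov **13**, 1 (1912).

[19] G. H. Low and I. L. Chuang, Quantum **3**, 163 (2019).

[20] A. M. Childs and N. Wiebe, Quantum Inf. Comput. **12**, 901 (2012).

[21] M. Möttönen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa, Phys. Rev. Lett. **93**, 130502 (2004).

[22] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
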